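\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\DD}{\mathbb D}
\newcommand{\pb}{\mathscr P}
\newcommand{\law}{\mathscr L}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

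\title{Optimal feedback controls for McKean--Vlasov SDEs\\ with controlled diffusion: existence and nonexistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control of McKean--Vlasov SDEs with a compact action set and bounded, uniformly elliptic coefficients that are Lipschitz in the law. The control enters the diffusion coefficient, and a relaxed Markovian feedback is admissible only if its closed-loop equation is unique in law. We prove that an optimal feedback exists in two cases. In the first, the available diffusion matrices lie locally in an ellipsoid of positive definite matrices, and the drift and running cost may be merely measurable in time and state. In the second, the data are H\"older continuous, the running cost has bounded oscillation in the action, and the ellipsoid condition is imposed only on actions that nearly minimize the Hamiltonian. Without such conditions existence can fail in every dimension $d\ge2$, even with three actions and a convex Lipschitz cost.
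\end{abstract}

\section{Introduction}

A McKean--Vlasov stochastic differential equation (SDE) governs a typical particle in a large system with mean field interaction. Its optimal control is the problem of a planner who steers the whole system; see \cite{CD} for background. We consider equations in which the control acts on both coefficients,
\begin{equation}\label{sde}
dX_t=b(t,X_t,\law_{X_t},\alpha_t)\,dt+\sqrt{2a(t,X_t,\law_{X_t},\alpha_t)}\,dW_t,\qquad \law_{X_s}=\mu .
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, $\law_\xi$ is the law of $\xi$, and $\alpha_t$ is a probability measure on a compact set $U\subset\R^k$. The cost is
\begin{equation}\label{cost}
J(s,\mu;\alpha)=\E\Big[\int_s^Tf(t,X_t,\law_{X_t},\alpha_t)\,dt+g(X_T,\law_{X_T})\Big].
\end{equation}
A feedback $\alpha_t=F(t,X_t)$ determines the behavior of the population only if the resulting equation has a unique law. Following Shao \cite{Shao}, we make this part of admissibility.

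Shao's main theorem \cite[Theorem 3.3]{Shao} gives an optimal admissible feedback when $a$ is uniformly elliptic, H\"older continuous in $x$, differentiable in the law, and \emph{independent of the control}. Uniqueness in law is taken from Chaudru de Raynal and Frikha \cite{CF}, and \cite[Remark 3.5]{Shao} points out that the argument does not cover controlled diffusion. Lacker \cite[Theorems 2.2, 2.3]{La} allows controlled and degenerate diffusion with continuous coefficients, and obtains optimal Markovian controls under a convexity condition. His result provides one optimal solution of the closed-loop equation, but not its uniqueness; see \cite[Remark 2.6]{La}. Controlled diffusion is also studied through the Fokker--Planck equation in \cite{Da,DK}. The obstacle to uniqueness is that a feedback makes the diffusion matrix discontinuous. The theory of \cite{CF} then no longer applies, and even linear equations can be ill posed \cite{Na,Sa99}.

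Our aim is to extend Shao's theorem to controlled diffusion and to show where the extension stops. Assume that the coefficients are bounded, uniformly elliptic, continuous in the action and Lipschitz in the law, and that the costs are lower semicontinuous with linear growth, as in (A1), (A2) below. Theorem \ref{main} gives an optimal admissible feedback for every initial law with a first moment, in each of two cases.
\begin{itemize}
\item[(a)] Locally, the available diffusion matrices lie in an ellipsoid of positive definite matrices, up to a nonnegative shift independent of state and action. This contains the setting of \cite{Shao}. It also holds whenever $d=1$, and in all dimensions when the control moves $a$ along a segment with uniformly continuous, uniformly elliptic endpoints.
\item[(b)] The data are H\"older in $(t,x)$ and Lipschitz in the law, and $f$ is continuous with bounded oscillation in the action. The ellipsoid condition is required only of actions that nearly minimize the Hamiltonian. This covers any number of volatility controls if $U$ is convex, $a,b$ are affine in the action, and $f$ is strongly convex in it.
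\end{itemize}
Neither case needs differentiability or convexity in the law. Theorem \ref{neg} shows that the ellipsoid conditions cannot simply be dropped: for each $d\ge2$ there is a problem satisfying all the other assumptions that has no optimal admissible feedback. An ill-posed diffusion matrix is not enough for this, since another feedback might generate the same marginals. We construct a flow of marginals for which \emph{every} generating feedback is ill posed. We do not claim that the ellipsoid conditions are necessary for an individual problem.

Several of our tools are borrowed. The formulation by occupation measures is classical \cite{KuS}. The $L^2$ estimate behind the ellipsoid condition is of Cordes type \cite{Co}; see \cite{Do} for parabolic versions and their use for discontinuous diffusions, and \cite[Exercises 7.3.3, 7.3.4]{SV} for low dimensions. Our density bound is a reverse H\"older inequality in the spirit of \cite{FS}. Minimax duality with a Bellman equation is used for mean field problems in \cite{Da}. The counterexample is inspired by the multiscale examples of \cite{Na,Sa99}. It uses laminates of unbounded order, as in \cite{CFM}, and the Baire category form of convex integration, as in \cite{DS}.

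Section 2 sets out the framework and the assumptions. Section 3 proves the existence theorem, and Section 4 constructs the counterexample.

\section{Framework}

Fix $T>0$, $K\ge1$ and $\lambda,\eta\in(0,1]$. Let $\pb_1$ be the set of probability measures on $\R^d$ with finite first moment, and let $\W_p$ be the $L^p$-Wasserstein distance. Denote by $[\varphi]$ the Lipschitz constant of $\varphi$ for the metric $c(x,y)=|x-y|+|x-y|^\eta$, and put
\[
\DD(\mu,\nu)=\sup\{\la\varphi,\mu-\nu\ra:\ [\varphi]\le1\},\qquad \mu,\nu\in\pb_1 .
\]
Then $\W_1\le\DD\le\W_1+\W_1^\eta$, so $\DD$ and $\W_1$ define the same topology. It suffices to take $\varphi\in C_c^\infty$ in the supremum: truncate $\varphi$ between $\pm(n-|x|)^+$ and mollify. A \emph{flow} is a continuous curve in $\pb_1$.

For symmetric matrices write $A:M=\operatorname{tr}(AM)$, $|A|^2=A:A$, and $\cS_\eps=\{A:\eps I\le A\le\eps^{-1}I\}$ for $\eps\in(0,1]$. An \emph{ellipsoid} is a set of symmetric matrices of the form
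\begin{equation}\label{ell}
\cE=\Big\{A+\sum\nolimits_{k=1}^n\theta_kB_k:\ \theta\in\R^n,\ |\theta|\le1\Big\}.
\end{equation}
It may be degenerate; in particular, a segment is an ellipsoid.

The functions $a,b,f$ are defined on $[0,T]\times\R^d\times\pb_1\times U$ and are extended to $\alpha\in\pb(U)$ by integration in $u$.

\begin{defn}
A \emph{feedback} is a Borel map $F:[s,T]\times\R^d\to\pb(U)$. It is \emph{admissible}, written $F\in\Pi_{s,\mu}$, if \eqref{sde} with $\alpha_t=F(t,X_t)$ has a weak solution and all weak solutions have the same law. Put $V(s,\mu)=\inf_{F\in\Pi_{s,\mu}}J(s,\mu;F)$. An admissible feedback attaining this infimum is \emph{optimal}.
\end{defn}

We write $a^F(t,x,\nu)=a(t,x,\nu,F(t,x))$, and likewise $b^F$. The first two conditions below are always in force.
\begin{itemize}
\item[(A1)] $a,b$ are Borel and continuous in $u$, with $a\in\cS_\lambda$, $|b|\le K$ and
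\[
|a(t,x,\mu,u)-a(t,x,\nu,u)|+|b(t,x,\mu,u)-b(t,x,\nu,u)|\le K\DD(\mu,\nu).
\]
\item[(A2)] $f$ is Borel and lower semicontinuous in $(\mu,u)$, $g$ is lower semicontinuous, and $|f|+|g|\le K(1+|x|+\int|z|\,\mu(dz))$.
\item[(A3)] $f$ is continuous in $u$, $|f(t,x,\mu,u)-f(t,x,\mu,u')|\le K$, and each $\ell\in\{a,b,f,g\}$ satisfies
\[
|\ell(t,x,\mu,u)-\ell(t',x',\mu',u)|\le K\big(|t-t'|^{\eta/2}+c(x,x')+\DD(\mu,\mu')\big).
\]
\end{itemize}
For a vector $p$ and a symmetric matrix $M$, set
\[
h(t,x,\mu,u;p,M)=a:M+b\cdot p+f,\qquad H(t,x,\mu;p,M)=\min_{u\in U}h(t,x,\mu,u;p,M).
\]
The two ellipsoid conditions are as follows.
\begin{itemize}
\item[(E1)] There is $\eps>0$ such that for every $(t_0,x_0,\mu_0)$ there are an ellipsoid $\cE\subset\cS_\eps$ and a Borel matrix function $N(t,\mu)\ge0$ with $a(t,x,\mu,u)\in N(t,\mu)+\cE$ for all $u$, whenever $|t-t_0|$, $|x-x_0|$ and $\DD(\mu,\mu_0)$ are at most $\eps$.
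\item[(E2)] For every $R$ there is $\eps>0$ such that, for all $(t,x,\mu)$ and $|p|+|M|\le R$, the set
\[
\{a(t,x,\mu,u):\ h(t,x,\mu,u;p,M)\le H(t,x,\mu;p,M)+\eps\}
\]
lies in an ellipsoid contained in $\cS_\eps$.
\end{itemize}

\begin{lem}\label{thick}
For each $\eps\in(0,1]$ there is $\delta>0$ such that the $\delta$-neighborhood of any ellipsoid in $\cS_\eps$ lies in an ellipsoid contained in $\cS_{\eps/2}$.
\end{lem}
\begin{proof}
Let $\tau=\eps^2/4$. The ellipsoid $\{A+(1+\tau)\sum\theta_kB_k+\tau M:|\theta|^2+|M|^2\le1\}$ is within $\tau(\eps^{-1}+1)\le\eps/2$ of \eqref{ell} in operator norm. It contains the $\delta$-neighborhood of \eqref{ell} for $\delta=\tau(1-(1+\tau)^{-2})^{1/2}$.
\end{proof}

\begin{rem}\label{ex}
Assume (A1).

1) If $a$ does not depend on $u$ and is uniformly continuous in $x$, uniformly in $(t,\mu)$, then (E1) holds. Take $N=a(t,x_0,\mu)-\lambda I$, and for $\cE$ the ball of radius $\lambda/2$ about $\lambda I$. Moreover, a uniformly $\eta$-H\"older linear functional derivative makes $a$ Lipschitz for $\DD$. Hence (H3), (H4) of \cite{Shao} imply (A1), (A2), (E1). Here we read those hypotheses as the passage to the limit in \cite{Shao} requires: $b,f$ are integrals against $\alpha$, and $f$ is lower semicontinuous in $u$.

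2) Let $a=(1-\theta)a^0+\theta a^1$, where $a^0,a^1$ are uniformly continuous $\cS_\lambda$-valued functions of $(t,x,\mu)$ and $\theta(t,x,\mu,u)\in[0,1]$. Then (E1) holds by Lemma \ref{thick}. If $d=1$, every $a$ has this form. If $d=2$, (E1) also holds when $\operatorname{tr}a$ is constant, since the matrices $A\ge\lambda I$ of a given trace form a disc.

3) Let $U$ be convex, let $a,b$ be affine in $u$, and let $f-\delta|u|^2$ be convex in $u$ for some $\delta>0$. The $\eps$-minimizers of $h$ then form a set of diameter $O(\sqrt\eps)$, and $a$ is uniformly Lipschitz in $u$. So (E2) holds with small balls as ellipsoids.
\end{rem}

We shall use four classical results. The first three concern the linear equation
\begin{equation}\label{lin}
dX_t=b(t,X_t)\,dt+\sqrt{2a(t,X_t)}\,dW_t,\qquad L=a:D^2+b\cdot D,
\end{equation}
with Borel coefficients $a\in\cS_\lambda$, $|b|\le K$. Their constants depend only on $d,\lambda,K,T$.
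\begin{itemize}
\item[(F1)] \cite[Theorems 2.6.1, 2.3.4]{Kr80} Equation \eqref{lin} has a weak solution for every initial law (the proof for a fixed initial point applies unchanged). Every weak solution satisfies $\E\int_s^T|k(t,X_t)|\,dt\le C\|k\|_{L^{d+1}}$.
\item[(F2)] \cite{Fi,Tr} Every weakly continuous curve of probability measures solving $\partial_t\mu_t=L^*\mu_t$ in distributions is the curve of marginals of a weak solution of \eqref{lin}.
\item[(F3)] \cite{KS} There is $\gamma>0$ such that a smooth solution of $\partial_tv+Lv=0$ on $C_R=[t,t+R^2]\times B_R(x)$ satisfies $\osc_{C_r}v\le C(r/R)^\gamma\osc_{C_R}v$ for $r\le R\le1$. We fix such a $\gamma\le\eta$.
\item[(F4)] \cite{Kr87,Sa88,Wa} Fix $\kappa\in(0,\eta)$ small enough in terms of $d,\lambda$. Let $[\,\cdot\,]_\kappa$ be the H\"older seminorm for the distance $|t-t'|^{1/2}+|x-x'|$, and let $\|k\|_{t,r}=\sup|k|+r^\kappa[k]_\kappa$, computed on $[t,t+r^2]\times\R^d$. Suppose $a^u\in\cS_\lambda$, $b^u$, $k^u$ are bounded and $\kappa$-H\"older, uniformly in $u$. Then
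\[
\partial_ty+\inf_u\{a^u:D^2y+b^u\cdot Dy+k^u\}=0,\qquad y(T,\cdot)=0,
\]
has a bounded continuous solution that is $C^{1,2}$ on $[s,T)\times\R^d$. Writing $\cD y=(Dy,D^2y)$, for $r\le1$ and $t+r^2<T$ we have
\[
\|\cD y\|_{t,r/2}\le C\Big(r^{-2}\sup_{[t,t+r^2]\times\R^d}|y|+\sup_u\|k^u\|_{t,r}\Big),
\]
where $C$ depends only on $d,\lambda,\kappa$ and the H\"older norms of $a^u,b^u$.
\end{itemize}

\section{Existence of Optimal Feedback Control}

Fix $s\in[0,T)$ and $\mu\in\pb_1$. Choose $C_0$ so that every It\^o process with $a\in\cS_\lambda$, $|b|\le K$ satisfies $\E|X_t-X_{t'}|^2\le C_0^2|t-t'|$. Let $\cM$ be the set of flows $\nu$ on $[s,T]$ with $\nu_s=\mu$ and $\W_2(\nu_t,\nu_{t'})\le C_0|t-t'|^{1/2}$. This set is convex. Its members have uniformly integrable first moments, so it is compact in $C([s,T];\pb_1)$ by the Arzel\`a--Ascoli theorem.

For $\nu\in\cM$ let $L^{\nu,u}=a(t,x,\nu_t,u):D^2+b(t,x,\nu_t,u)\cdot D$. Let $\cK(\nu)$ be the set of measures $m=F(t,x)(du)\,\mu^m_t(dx)\,dt$, with $F$ a feedback and $\mu^m\in\cM$, such that
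\begin{equation}\label{fp}
\la\varphi,\mu^m_t\ra=\la\varphi,\mu\ra+\int_{[s,t]\times\R^d\times U}L^{\nu,u}\varphi\,dm,\qquad \varphi\in C_c^\infty(\R^d),\ t\in[s,T].
\end{equation}
It is convex, and nonempty by (F1). We give it the weak topology; then $m\mapsto\mu^m$ is continuous, since $\cM$ is compact. Call $m$ \emph{consistent} if $m\in\cK(\mu^m)$, and put
\[
\mathcal J(m)=\int f(t,x,\mu^m_t,u)\,dm+\la g(\cdot,\mu^m_T),\mu^m_T\ra .
\]
Any weak solution of \eqref{sde} with a progressively measurable control gives a consistent measure $\E[\delta_{X_t}(dx)\alpha_t(du)]\,dt$ of the same cost. Conversely, by (F2), a consistent $m$ arises in this way from a solution of the closed-loop equation for its feedback $F$. Our main task is to prove that this solution is unique when $m$ is a suitable minimizer.

Say that a Borel map $a:[t_0,t_1]\times\R^d\to\cS_\lambda$ is \emph{of class} $\mathfrak A_\eps$ if $t_1-t_0\le\eps^2$ and, for every $x_0$, there are an ellipsoid $\cE\subset\cS_\eps$ and a Borel function $N(t)\ge0$ with $a(t,x)\in N(t)+\cE$ on $[t_0,t_1]\times B_\eps(x_0)$.

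\begin{lem}\label{uniq}
Assume {\rm(A1)}, and let the closed-loop equation of a feedback $F$ have a weak solution with marginals $\bar\mu_t$. Suppose that for each $t_0\in[s,T)$ there is $\eps>0$ such that $(t,x)\mapsto a^F(t,x,\nu_t)$ is of class $\mathfrak A_\eps$ on $[t_0,t_1]$ whenever $t_1\le (t_0+\eps^2)\wedge T$ and $\nu$ is a flow on $[t_0,t_1]$ with $\DD(\nu_t,\bar\mu_{t_0})\le\eps$. Then $F\in\Pi_{s,\mu}$.
\end{lem}

The proof is given after that of the theorem.

\begin{thm}[Existence of optimal feedback control]\label{main}
Assume {\rm(A1)}, {\rm(A2)} and either
\begin{center}
{\rm(a)} condition {\rm(E1)},\qquad or\qquad {\rm(b)} conditions {\rm(A3)} and {\rm(E2)}.
\end{center}
Then for every $(s,\mu)\in[0,T)\times\pb_1$ there is an optimal feedback in $\Pi_{s,\mu}$. No weak solution of \eqref{sde} with a progressively measurable control has a smaller cost. In case {\rm(a)}, every feedback is admissible.
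\end{thm}

\begin{proof}
\textbf{Step 1.} Using only (A1), (A2), we show that $\Gamma=\{(\nu,m):\nu\in\cM,\ m\in\cK(\nu)\}$ is compact and that $\mathcal J$ attains its minimum over the consistent measures.

Let $(\nu^n,m_n)\in\Gamma$. Along a subsequence, $\nu^n\to\nu$ and $\mu^{m_n}\to\mu'$ in $\cM$, and $m_n\to m$ weakly. The $(t,x)$-marginal of $m$ is $\mu'_t(dx)\,dt$, so $m$ disintegrates with some feedback $F$. By (F2) and (F1),
\begin{equation}\label{kry}
\int|k(t,x)|\,dm_n\le C\|k\|_{L^{d+1}},
\end{equation}
and $m$ inherits this bound. We claim that
\begin{equation}\label{lsc}
\liminf_n\int k(t,x,\nu^n_t,u)\,dm_n\ge\int k(t,x,\nu_t,u)\,dm
\end{equation}
for every $k$ with the properties required of $f$ in (A2).

Let $Y$ be the compact space $\{\nu_t:\nu\in\cM,\ t\in[s,T]\}\times U$. If $k$ is continuous and compactly supported on $[s,T]\times\R^d\times Y$, the integrals converge. By density and \eqref{kry}, they converge for every $k\in L^{d+1}([s,T]\times\R^d;C(Y))$. A Borel $k\ge0$ that is lower semicontinuous on $Y$ is the increasing limit of
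\[
k_j(t,x,y)=\mathbf 1_{|x|\le j}\inf_{y'\in Y}\{k(t,x,y')\wedge j+j\operatorname{dist}(y,y')\}.
\]
These functions are Lebesgue measurable in $(t,x)$ by the projection theorem, and belong to that space. So \eqref{lsc} holds for $k\ge0$. In general, add $C(1+|x|)$, whose integrals converge.

Applying \eqref{lsc} to $\pm$ the integrand of \eqref{fp} gives $m\in\cK(\nu)$. Thus $\Gamma$ is compact. By \eqref{lsc} and the portmanteau theorem, $\mathcal J$ is lower semicontinuous on the compact set of consistent measures. To see that this set is nonempty, fix a constant control and apply (F1) successively on intervals of length $1/n$. This gives $(\nu^n,m_n)\in\Gamma$ with $\nu^n_t=\mu^{m_n}_{(t-1/n)\vee s}$, and any limit point is consistent.

It remains to find a minimizer whose feedback is admissible.

\textbf{Step 2.} In case (a), ellipsoids are convex, so (E1) gives the hypothesis of Lemma \ref{uniq} for any feedback whose closed-loop equation has a solution. Every feedback $F$ has this property: apply Step 1 to $a^F,b^F$ with a one-point action set. This proves case (a).

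\textbf{Step 3.} In case (b), take the minimizer $m$ and the functions $(p,M)$ from Lemma \ref{mp} below, and put $\bar\mu=\mu^m$. The set of minimizers of
\[
u\mapsto h(t,x,\bar\mu_t,u;p(t,x),M(t,x))
\]
has a Borel selection. After a change on a $\bar\mu_t(dx)\,dt$-null set, the feedback $F$ of $m$ is therefore concentrated on these minimizers for \emph{every} $(t,x)\in[s,T)\times\R^d$.

Fix $t_0<T'<T$. Let $R$ bound $|p|+|M|$ on $[s,T']\times\R^d$, take $\eps$ from (E2), and take $\delta$ from Lemma \ref{thick}. By (A3) and the uniform continuity of $(p,M)$, there is $\eps'\in(0,\eps/2]$, independent of $x_0$ and with $t_0+\eps'\le T'$, such that the following holds when $|t-t_0|$, $|x-x_0|$ and $\DD(\nu_t,\bar\mu_{t_0})$ are at most $\eps'$. Every minimizer $u$ at $(t,x)$ is an $\eps$-minimizer at $(t_0,x_0)$, and
\[
|a(t,x,\nu_t,u)-a(t_0,x_0,\bar\mu_{t_0},u)|<\delta .
\]
By (E2) and Lemma \ref{thick}, all these matrices $a(t,x,\nu_t,u)$ lie in one ellipsoid contained in $\cS_{\eps'}$. So do their averages $a^F(t,x,\nu_t)$. Lemma \ref{uniq} gives $F\in\Pi_{s,\mu}$.
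\end{proof}

Lemma \ref{uniq} rests on the following Lipschitz estimate, whose constant is small on short intervals.

\begin{lem}\label{stab}
Let $a,\tilde a$ be of class $\mathfrak A_\eps$ on $[t_0,t_1]$, and let $b,\tilde b$ be Borel and bounded by $K$. Let $\mu_t,\tilde\mu_t$ be the marginals of any weak solutions of the two equations \eqref{lin}, with $\mu_{t_0}=\tilde\mu_{t_0}\in\pb_1$. Then
\[
\DD(\mu_{t_1},\tilde\mu_{t_1})\le C(t_1-t_0)^{\gamma/2}\sup\big(|a-\tilde a|+|b-\tilde b|\big),\qquad C=C(d,\lambda,K,\eta,\eps).
\]
\end{lem}

\begin{proof}
We use cylinders $Q_r=(\tau-r^2,\tau+r^2)\times B_r(x_0)$ with $Q_{3r}\subset(t_0,t_1)\times\R^d$; note that then $4r\le\eps$. Let $N$ and the ellipsoid \eqref{ell} correspond to $x_0$, and write $A[\xi]=A\xi\cdot\xi$. Since $\cE\subset\cS_\eps$,
\begin{equation}\label{sym}
\Big(\sum\nolimits_kB_k[\xi]^2\Big)^{1/2}\le A[\xi]-\eps|\xi|^2\le(1-\eps^2)A[\xi].
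\end{equation}
For a compactly supported, complex Lipschitz function $y$ of time,
\begin{equation}\label{ode}
A[\xi]\,\|y\|_{L^2}\le\big\|\pm y'+(A+N(t))[\xi]\,y\big\|_{L^2}.
\end{equation}
To see this, multiply the expression on the right by $\bar y$, integrate, and take real parts. Below, $\|\cdot\|$ is the $L^2$ norm in $(t,x)$.

\emph{(i) Backward equation.} If $v$ is smooth and $\partial_tv+Lv=0$ in $Q_{2r}$, then
\begin{equation}\label{back}
\|\cD v\|_{L^2(Q_r)}\le Cr^{d/2-1}\osc_{Q_{2r}}v .
\end{equation}
By parabolic scaling let $r=1$. Put $L_0=\partial_t+(A+N):D^2$ and let $\phi\in C_c^\infty(Q_2)$. The Fourier transform in $x$, together with \eqref{sym} and \eqref{ode}, gives
\[
\eps\|D^2\phi\|\le\|L_0\phi\|,\qquad \|(a-A-N):D^2\phi\|\le\|(B_k:D^2\phi)_k\|\le(1-\eps^2)\|L_0\phi\| .
\]
Hence $\eps^3\|D^2\phi\|\le\|\partial_t\phi+a:D^2\phi\|$. Take $\phi=\zeta^2v$, where $\zeta\in C_c^\infty(Q_2)$ is a cutoff equal to one on $Q_1$. This gives the first of the inequalities
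\[
\|\zeta^2D^2v\|\le C\big(\|\zeta Dv\|+\|v\|_{L^2(Q_2)}\big),\qquad
\|\zeta Dv\|^2\le C\|v\|_{L^2(Q_2)}\big(\|\zeta^2D^2v\|+\|\zeta Dv\|\big),
\]
and integration by parts gives the second. Combining them and subtracting a constant from $v$ proves \eqref{back}.

\emph{(ii) Forward equation.} By (F1), $\mu_t(dx)\,dt$ has a density $\rho$. We claim that
\begin{equation}\label{forw}
\|\rho\|_{L^2(Q_r)}\le Cr^{1-d/2}\,\pi,\qquad \pi:=\sup_{|t-\tau|<9r^2}\mu_t(B_{3r}(x_0)).
\end{equation}
Again let $r=1$. On $Q_3$ write $a=N+A+\sum\theta_kB_k$ with $\theta$ Borel and $|\theta|\le1$. Convolve $\mu_t$, $\theta\mu_t$ and $b\mu_t$ in $x$ with a smooth probability density supported in $B_1$, and call the results $\varrho$, $\sigma$ and $j$. On $Q_2$ they are bounded, $|\sigma|\le\varrho$, $|j|\le K\varrho$, and
\[
\partial_t\varrho=(A+N):D^2\varrho+\sum\nolimits_kB_k:D^2\sigma_k-\operatorname{div}j .
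\]
Let $1\le l<l'\le2$ and $\delta=l'-l$, and take a standard cutoff $\zeta\in C_c^\infty(Q_{l'})$ equal to one on $Q_l$. Then
\[
\partial_t(\zeta\varrho)-(A+N):D^2(\zeta\varrho)=\sum\nolimits_kB_k:D^2(\zeta\sigma_k)+\operatorname{div}G_1+G_2,
\qquad |G_i|\le C\delta^{-i}\varrho\,\mathbf 1_{Q_{l'}} .
\]
Let $R\ge1$. At frequencies $|\xi|\ge R/\delta$ use \eqref{ode} and \eqref{sym}. At the other frequencies use $\int\zeta\varrho\,dx\le\pi$. With $n(l)=\|\varrho\|_{L^2(Q_l)}$, we obtain
\[
\|\zeta\varrho\|\le(1-\eps^2)\|\zeta\varrho\|+CR^{-1}n(l')+C(R/\delta)^{d/2}\pi .
\]
For a large fixed $R$ this yields $n(l)\le2^{-d}n(l')+C\delta^{-d/2}\pi$. Iterating along $l_k=2-2^{-k}$ and using $n(2)<\infty$, we get $n(1)\le C\pi$. Removing the convolution proves \eqref{forw}.

\emph{(iii) Covering.} Fix $\tau,r$ and let $x_0$ run over $(r/\sqrt d)\mathbb Z^d$. The sum of the numbers $\pi$ is at most the expected number of balls $B_{3r}(x_0)$ visited by $X$ during $|t-\tau|<9r^2$. This is at most
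\[
C\,\E\Big(1+r^{-1}\sup_{|t-\tau|<9r^2}|X_t-X_{\tau-9r^2}|\Big)^d\le C,
\]
by the Burkholder--Davis--Gundy inequality.

Let $\ell=t_1-t_0$ and $k\ge1$. The times in $(t_0,t_1)$ whose distance from $\{t_0,t_1\}$ lies in $[2^{-k-1}\ell,2^{-k}\ell]$ are covered by a bounded number of intervals $(\tau-r^2,\tau+r^2)$ centered at such times, with $9r^2=2^{-k-1}\ell$. We thus obtain cylinders $Q^i$ of radii $r_i$ covering $(t_0,t_1)\times\R^d$. By \eqref{forw}, applied to both solutions,
\begin{equation}\label{sum}
\sum\nolimits_ir_i^{\gamma+d/2-1}\|\rho+\tilde\rho\|_{L^2(Q^i)}\le C\ell^{\gamma/2}.
\end{equation}

\emph{(iv) Duality.} Extend $a,b$ constantly in time outside $[t_0,t_1]$ and mollify them in $(t,x)$. This gives operators $L^n$ whose coefficients $a^n,b^n$ converge to $a,b$ almost everywhere. By convexity, $a^n\in N^n(t)+\cE$ on $B_{\eps/2}(x_0)$, where $N^n$ is the mollification of $N$. So \eqref{back} holds for $L^n$, uniformly in $n$.

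Let $\varphi\in C_c^\infty$ with $[\varphi]\le1$. Let $v^n$ be the smooth solution, with bounded derivatives, of $\partial_tv^n+L^nv^n=0$, $v^n(t_1)=\varphi$. Its probabilistic representation gives $|v^n(t,x)-\varphi(x)|\le C(t_1-t)^{\eta/2}$. Hence its oscillation on $[t,t_1]\times B_R(x_0)$ is at most $CR^\eta$ when $R^2=t_1-t$. Applying (F3) with $t=\tau-4r^2$ and inner radius $3r$, we get $\osc_{Q_{2r}}v^n\le Cr^\gamma$. Therefore
\[
\|\cD v^n\|_{L^2(Q^i)}\le Cr_i^{\gamma+d/2-1}.
\]
It\^o's formula for $v^n$ along the two solutions gives
\[
\la\varphi,\mu_{t_1}-\tilde\mu_{t_1}\ra=\iint\big((L-L^n)v^n\big)(\rho-\tilde\rho)+\iint\big((L-\tilde L)v^n\big)\tilde\rho .
\]
The first term is bounded by
\[
C\sum\nolimits_ir_i^{\gamma+d/2-1}\big\|(|a-a^n|+|b-b^n|)(\rho+\tilde\rho)\big\|_{L^2(Q^i)},
\]
which tends to zero by \eqref{sum} and dominated convergence. By \eqref{sum} again, the second is at most $C\ell^{\gamma/2}\sup(|a-\tilde a|+|b-\tilde b|)$.
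\end{proof}

\begin{proof}[Proof of Lemma \ref{uniq}]
Let $\tilde\mu$ be the flow of another solution, and let $t_0$ be the largest time up to which $\tilde\mu=\bar\mu$. If $t_0<T$, then for small $\tau$, Lemma \ref{stab} and (A1) give
\[
\sup_{[t_0,t_0+\tau]}\DD(\bar\mu_t,\tilde\mu_t)\le CK\tau^{\gamma/2}\sup_{[t_0,t_0+\tau]}\DD(\bar\mu_t,\tilde\mu_t).
\]
So the flows agree beyond $t_0$, a contradiction. Both processes therefore solve \eqref{lin} with the same coefficients $a^F(t,x,\bar\mu_t)$, $b^F(t,x,\bar\mu_t)$.

On a short interval to the right of any $t_0<T$, Lemma \ref{stab} shows that this linear equation has unique marginals from every starting time and point. Its martingale problem is thus well posed on that interval \cite[Section 6.2]{SV}. By conditioning, two path laws that agree up to $t_0$ agree somewhat beyond $t_0$. Since the paths are continuous, the laws agree on $[s,T]$.
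\end{proof}

The last lemma is a maximum principle that needs no derivatives in the measure variable.

\begin{lem}\label{mp}
Assume {\rm(A1)--(A3)}. There are a minimizer $m$ of $\mathcal J$ among the consistent measures, and functions $(p,M)$ that are bounded and uniformly continuous on $[s,T']\times\R^d$ for each $T'<T$, such that
\[
h(t,x,\mu^m_t,u;p(t,x),M(t,x))=H(t,x,\mu^m_t;p(t,x),M(t,x))\qquad m\text{-a.e.}
\]
\end{lem}

\begin{proof}
Fix $u_0\in U$ and write $f=f_0+f_1$ with $f_0=f(\cdot,u_0)$, so that $|f_1|\le K$. Put $H_1=H-f_0$. For a parameter $\Lambda\ge2K$ define
\[
\beta=\Lambda^{2/\eta},\qquad w(t)=e^{\beta(T-t)}(1-t/T)^{\eta/2-1},\qquad r(t)^2=\min\Big\{\frac{T-t}2,\frac1\beta\Big\}.
\]
Constants in this proof do not depend on $\Lambda$. The weight $w\ge1$ is integrable, $\Lambda r(t)^\eta\le1$, and $w\le2w(t)$ on $[t,t+r(t)^2]$. Splitting the following integral at $(t+T)/2$ shows that
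\begin{equation}\label{wt}
\int_t^T(\tau-t)^{\theta-1}w(\tau)\,d\tau\le C_\theta\,r(t)^{2\theta}w(t),\qquad 0<\theta\le1 .
\end{equation}
Let $\mathcal T$ be the convex set of pairs $\phi\in C_c^\infty((s,T)\times\R^d)$, $\psi\in C_c^\infty(\R^d)$ with $[\phi_t]\le2\Lambda w(t)$ and $[\psi]\le2K$.

\emph{(i) Bellman estimate.} We claim that for $\bar\mu\in\cM$ and $(\phi,\psi)\in\mathcal T$, the equation
\begin{equation}\label{hjb}
\partial_tv+H_1(t,x,\bar\mu_t;\cD v)+\phi=0,\qquad v(T)=\psi,
\end{equation}
has a bounded continuous solution, $C^{1,2}$ for $t<T$, such that
\begin{equation}\label{hjbest}
\|\cD v\|_{t,r(t)/2}\le C_1w(t),
\end{equation}
with $C_1$ independent of $\Lambda,\bar\mu,\phi,\psi$.

Let $P_\ell=e^{\ell\Delta}$ and $z(t)=P_{T-t}\psi+\int_t^TP_{\tau-t}\phi_\tau\,d\tau$. If $[\varphi]\le1$, then $|D^kP_\ell\varphi|\le C\ell^{(\eta-k)/2}$ for $1\le k\le4$ and $\ell\le T$. So on $\{\ell_0\le\ell\le T\}$ the function $(\ell,x)\mapsto\cD P_\ell\varphi(x)$ is bounded by $C\ell_0^{\eta/2-1}$, and its $\kappa$-H\"older seminorm is at most $C\ell_0^{(\eta-\kappa)/2-1}$. Write $r=r(t)$. By \eqref{wt},
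\[
|\cD z(t)|\le C(1+\Lambda r^\eta)w(t)\le Cw(t).
\]
Now take two points with times $t\le t'\le t''\le t+r^2$ at parabolic distance $\delta$. The values of $\cD z$ at these points differ by at most
\[
C(\delta/r)^\kappa w(t)+C\Lambda\int_{t'}^{t''}(\tau-t')^{\eta/2-1}w\,d\tau+C\Lambda\delta^\kappa\int_{t''}^T(\tau-t'')^{(\eta-\kappa)/2-1}w\,d\tau\le C(\delta/r)^\kappa w(t).
\]
Thus $\|\cD z\|_{t,r}\le Cw(t)$.

The function $v=z+y$ solves \eqref{hjb} if $y$ solves the equation in (F4) with the coefficients of $L^{\bar\mu,u}$ and with $k^u=f_1+L^{\bar\mu,u}z-\Delta z$. By (A3), the functions $a,b,f_1$ evaluated along $\bar\mu$ have H\"older norms bounded uniformly in $u$ and $\bar\mu\in\cM$. Since $z$ has bounded derivatives of all orders, (F4) applies, and $\|k^u\|_{t,r}\le Cw(t)$. The maximum principle and \eqref{wt} give $|y|\le C\int_t^Tw\le Cr^2w(t)$ on $[t,T]\times\R^d$. The estimate in (F4) now proves \eqref{hjbest}.

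\emph{(ii) Exact penalization.} Fix $\Lambda=K(2+C_1)+1$. For $\nu,\nu'\in\cM$ put
\[
\DD_w(\nu,\nu')=\int_s^Tw(t)\,\DD(\nu_t,\nu'_t)\,dt,\qquad
\mathcal G(\nu)=\int_s^T\la f_0(t,\cdot,\nu_t),\nu_t\ra\,dt+\la g(\cdot,\nu_T),\nu_T\ra .
\]
By (A3), $|\mathcal G(\nu)-\mathcal G(\nu')|\le\Lambda\DD_w(\nu,\nu')+2K\DD(\nu_T,\nu'_T)$. Write $f_1^\nu=f_1(t,x,\nu_t,u)$. By Step 1 of the proof of Theorem \ref{main}, the functional
\[
\Phi(\nu,m)=\int f_1^\nu\,dm+\mathcal G(\mu^m)+\Lambda\DD_w(\nu,\mu^m)
\]
has a minimizer $(\nu,m)$ on $\Gamma$. Put $\bar\mu=\mu^m$. Comparing $(\nu,m)$ with $(\bar\mu,m')$ for $m'\in\cK(\bar\mu)$, we get
\begin{align*}
\int f_1^\nu\,dm+\Lambda\DD_w(\nu,\bar\mu)
&\le\min_{m'}\Big\{\int f_1^{\bar\mu}dm'+2\Lambda\DD_w(\mu^{m'},\bar\mu)+2K\DD(\mu^{m'}_T,\bar\mu_T)\Big\}\\
&=\min_{m'}\sup_{\mathcal T}\Big\{\int f_1^{\bar\mu}dm'+\int\phi\,d(m'-m)+\la\psi,\mu^{m'}_T-\bar\mu_T\ra\Big\}.
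\end{align*}
For the equality, use the continuity of the flows to choose nearly optimal test functions on short time intervals, and multiply them by cutoffs in time. The last expression in braces is affine in each variable, and is continuous on the compact convex set $\cK(\bar\mu)$. By the minimax theorem \cite{Si}, we may exchange $\min$ and $\sup$.

Fix $(\phi,\psi)\in\mathcal T$ and let $v$ solve \eqref{hjb}. Choose a Borel minimizer of the Hamiltonian in \eqref{hjb}, and let $m'\in\cK(\bar\mu)$ come from a corresponding solution given by (F1). Apply It\^o's formula to $v$ under $m'$ and, using (F2), under $m$. This is valid up to time $T$ because $w$ is integrable, and gives
\begin{align*}
\la v(s),\mu\ra&=\int(f_1^{\bar\mu}+\phi)\,dm'+\la\psi,\mu^{m'}_T\ra\\
&=\int\big(H_1(t,x,\bar\mu_t;\cD v)+\phi-L^{\nu,u}v\big)\,dm+\la\psi,\bar\mu_T\ra .
\end{align*}
Consequently
\[
\Lambda\DD_w(\nu,\bar\mu)\le\sup_{\mathcal T}\int\big(H_1(t,x,\bar\mu_t;\cD v)-L^{\nu,u}v-f_1^\nu\big)\,dm .
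\]
By (A1), (A3) and \eqref{hjbest}, replacing $\nu$ by $\bar\mu$ in this integral changes it by at most $K(2+C_1)\DD_w(\nu,\bar\mu)$. Our choice of $\Lambda$ therefore gives
\[
\DD_w(\nu,\bar\mu)+\inf_{\mathcal T}\int\big(h(t,x,\bar\mu_t,u;\cD v)-H(t,x,\bar\mu_t;\cD v)\big)\,dm\le0 .
\]
Both terms are nonnegative, so both vanish. Hence $m$ is consistent. It minimizes $\mathcal J$, because $\Phi(\mu^{m'},m')=\mathcal J(m')$ for consistent $m'$. Finally, take a sequence $v_n$ along which the integral tends to zero. By \eqref{hjbest}, a subsequence of $\cD v_n$ converges locally uniformly to a pair $(p,M)$ with the stated regularity. Fatou's lemma completes the proof.
\end{proof}

\begin{rem}
Under (A1)--(A3), in the situation of Remark \ref{ex}, 3), the Hamiltonian has a unique minimizer. The optimal feedback of Step 3 is then $U$-valued and continuous on $[s,T)\times\R^d$.
\end{rem}

\section{Nonexistence of Optimal Feedback Control}

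\begin{thm}\label{neg}
Let $d\ge2$, and let $U\subset(0,\infty)^2$ be compact with $\conv U\supset[1/200,200]^2$. Let
\[
a(u)=\diag(u_1,u_2,1,\dots,1),\qquad b=0,\qquad g=0 .
\]
There is a flow $\bar\mu$ such that, with the running cost
\begin{equation}\label{track}
f(t,\nu)=\iint e^{-|x-y|^2}(\nu-\bar\mu_t)(dx)\,(\nu-\bar\mu_t)(dy),
\end{equation}
conditions {\rm(A1)--(A3)} hold and $V(0,\delta_0)=0$, but $J(0,\delta_0;F)>0$ for every $F\in\Pi_{0,\delta_0}$. The cost $f$ is bounded, convex in $\nu$, and Lipschitz in $(t,\nu)$ for $\W_1$.
\end{thm}

\begin{rem}
One may take $U=\{(\frac1{200},\frac1{200}),(400,\frac1{200}),(\frac1{200},400)\}$. With only two actions, Theorem \ref{main}(a) would apply. One may also take the square $U=[1/200,200]^2$. In that case adding $\delta|u|^2$ to $f$, for any $\delta>0$, restores existence by Theorem \ref{main}(b).
\end{rem}

The construction is carried out for $d=2$. Write $y=(y_0,y_1,y_2)=(t,x_1,x_2)$ and $\mathsf A_0=-\partial_t$, $\mathsf A_1=\partial_{x_1}^2$, $\mathsf A_2=\partial_{x_2}^2$. For a density $p_0$ and $p_j=u_jp_0$, the Fokker--Planck equation reads
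\begin{equation}\label{A}
\mathsf A_0p_0+\mathsf A_1p_1+\mathsf A_2p_2=0 .
\end{equation}
We seek two pointwise proportional solutions $p,q$ such that $p_0$ determines $p_1,p_2$ wherever $q\ne0$.

\subsection{Splittings}

Let $O$ be the interior of $\conv U$, and consider the open convex cone
\[
\cZ=\{z=(p,q)\in(0,\infty)^3\times\R^3:\ (p_1/p_0,p_2/p_0)\in O,\ |q_j|<p_j\text{ for }j=0,1,2\}.
\]
For $z\in\cZ$ write $z_j=(p_j,q_j)$, $r_j=q_j/p_j$, $\|r\|=\max_j|r_j|$ and
\[
\omega(z)=\max_jr_j-\min_jr_j,\qquad E(z)=p_0\,\omega(z).
\]
The function $E$ extends continuously to $\overline\cZ$. A \emph{splitting} is an identity $z=\theta z'+(1-\theta)z''$ in $\cZ$, with $0<\theta<1$ and $z'_i=z''_i$ for some index $i$. Put
\[
\cZ_0=\{z\in\cZ:\omega=0\},\qquad \cZ_1=\{z\in\cZ:p_0=p_1=p_2,\ \|r\|+100\,\omega<1\}.
\]
Let $\cH$ be the smallest set that contains $\cZ_0\cup\cZ_1$ and contains every point that splits into two of its points.

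\begin{lem}\label{alg}
The set $\cH$ is open. Suppose that $e:\cH\to\R$ satisfies $0\le e\le E$, and $e(z)\le\theta e(z')+(1-\theta)e(z'')$ for all splittings in $\cH$. Then $e=0$.
\end{lem}

\begin{proof}
Let $\bar z\in\cZ_0\cup\cZ_1$. For $z$ near $\bar z$ put
\[
p'=p_0(1,1,1),\qquad p''=\frac{p-\theta p'}{1-\theta},\qquad q''=r_0p'',\qquad q'=\frac{q-(1-\theta)q''}{\theta},
\]
so that $z'_0=z''_0$. Choose $\theta$ small if $\bar z\in\cZ_0$, and close to one otherwise. Then $z'\in\cZ_1$ and $z''\in\cZ_0$ at $z=\bar z$, and hence for all nearby $z$. So the interior of $\cH$ contains $\cZ_0\cup\cZ_1$. By translating splittings, we see that it also contains every point that splits into two interior points. Thus $\cH$ is open.

For the second assertion we use two kinds of splitting, each keeping $z_i$ fixed.

\emph{Move I}, with index $i$ and factor $k\ge1$. Take $\theta=0.9/k$ and, for $j\ne i$,
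\[
p'_j=kp_j,\qquad r'_j=r_i+\frac{r_j-r_i}{0.9},\qquad p''_j=\frac{0.1\,p_j}{1-\theta},\qquad r''_j=r_i .
\]
Then $\omega(z')=\omega(z)/0.9$, $\omega(z'')=0$ and $0.1\le p_j''/p_j\le1$.

\emph{Move II}, for $p_0=p_1=p_2$. Let $r_i$ be the median ratio, and let $j,l$ be the other indices. Take $\theta=1/2$ and
\begin{align*}
(p'_j,p'_l)&=(1.9,\,0.1)\,p_0,& (r'_j,r'_l)&=(r_i+A,\ r_i+A/2),\\
(p''_j,p''_l)&=(0.1,\,1.9)\,p_0,& (r''_j,r''_l)&=(r_i+B/2,\ r_i+B),
\end{align*}
where $1.9A+0.05B=2(r_j-r_i)$ and $0.05A+1.9B=2(r_l-r_i)$. With $\sigma=\max(|r_j-r_i|,|r_l-r_i|)$, we have $|A|,|B|\le2\sigma/1.85$. Both new points are \emph{balanced}, meaning that their median ratio is the mean of the other two.

A \emph{round} is Move II followed by two Moves I on each branch. For $z'$, use index $j$ with factor $19$, and then index $i$ with factor $10$. In units of the original $p_0$, the triple $(p_i,p_j,p_l)$ then changes as
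\[
(1,1.9,0.1)\to(19,1.9,1.9)\to(19,19,19).
\]
For $z''$, exchange $j$ and $l$. A round produces points with $\omega=0$, and two balanced points with $p_0=p_1=p_2$ and
\[
\omega\le\frac{2\sigma}{1.85\cdot0.81}\le1.34\,\sigma .
\]
At every point that occurs, the quotients of the components of $p$ are at most $190$. Hence $(p_1/p_0,p_2/p_0)\in O$.

Start from $z\in\cZ_1$, perform a round, and perform another on each of the two balanced points. Always $\sigma\le\omega$, and $\sigma=\omega/2$ at balanced points. So the final points have $\omega\le\frac12(1.34)^2\omega(z)\le0.9\,\omega(z)$, and all intermediate points have $\omega\le1.34\,\omega(z)$. Each move fixes one ratio, and each branch has at most six moves. Therefore $\|r\|$ grows by at most $9\,\omega(z)$. It follows that all points lie in $\cZ$, that the final points lie in $\cZ_0\cup\cZ_1$, and hence that all points lie in $\cH$.

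Repeat this procedure $n$ times. Splittings preserve the mean of $p_0$, so $e(z)\le0.9^nE(z)$. Thus $e=0$ on $\cZ_0\cup\cZ_1$, and therefore on $\cH$.
\end{proof}

\subsection{A flow that determines its coefficients}

Let $Q=(T/3,2T/3)\times(0,1)^2$. Let $\cW$ be the space of $\zeta=(p,q)\in C_c^\infty(Q;\R^6)$ such that both $p$ and $q$ solve \eqref{A}. Testing with $t$, $x_1^2$ and $x_2^2$ shows that such a $\zeta$ has mean zero.

Let $\xi\in C_c^\infty(Q;\R^6)$ have vanishing $i$-th pair $\xi_i$, and let $k$ be smooth and $1$-periodic with mean zero. Then there are $\zeta^n\in\cW$ with
\begin{equation}\label{wave}
\zeta^n(y)=k(ny_i)\,\xi(y)+O(1/n)\qquad\text{uniformly in }y .
\end{equation}
Indeed, let $k_n(y_i)$ be the periodic solution of $\mathsf A_ik_n=k(ny_i)$ with mean zero. Put $\zeta^n_j=\mathsf A_i(k_n\xi_j)$ for $j\ne i$, and $\zeta^n_i=-\sum_{j\ne i}\mathsf A_j(k_n\xi_j)$.

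\begin{lem}\label{pert}
Let $Z:\overline Q\to\cH$ be continuous and let $\delta>0$. There is a uniformly bounded sequence $\zeta^n\in\cW$, converging weakly to zero, such that $Z+\zeta^n$ takes values in $\cH$ and $\int_QE(Z+\zeta^n)\le\delta$.
\end{lem}

\begin{proof}
For $z\in\cH$ let $e(z)$ be the infimum of $|Q|^{-1}\int_QE(z+\zeta)$ over all $\zeta\in\cW$ such that $z+\zeta$ takes values in $\cH$. Then $0\le e\le E$, and $e$ is upper semicontinuous because $\cH$ is open. We first prove the lemma with the weaker bound
\begin{equation}\label{weak}
\int_QE(Z+\zeta^n)\le\int_Qe(Z)+\delta .
\end{equation}
Choose a continuous $\psi>e(Z)$ on $\overline Q$ with $\int_Q\psi\le\int_Qe(Z)+\delta$. For each $y\in\overline Q$, choose a competitor $\zeta_y$ for $e(Z(y))$ whose value is less than $\psi(y)$.

Divide $Q$ into $n^4$ translates of its image under $(t,x)\mapsto(t/n^2,x/n)$. This scaling preserves \eqref{A}. By continuity, each $y$ has a neighborhood with the following property: on any such box $Q'$ inside it, the rescaled copy $\zeta'$ of $\zeta_y$ satisfies $Z+\zeta'\in\cH$ and $\int_{Q'}E(Z+\zeta')\le\int_{Q'}\psi$. Finitely many of these neighborhoods cover $\overline Q$, and for large $n$ each box lies in one of them. Let $\zeta^n$ be the sum of the corresponding copies. It satisfies \eqref{weak}. It is uniformly bounded and has mean zero on each box, so it converges weakly to zero.

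It remains to show that $e=0$. Consider a splitting $z=\theta z'+(1-\theta)z''$ in $\cH$. Apply \eqref{wave} with $\xi=\chi(z'-z'')$, where $0\le\chi\le1$ is a cutoff. Take for $k$ a mollification of the periodic function that equals $1-\theta$ on $(0,\theta)$ and $-\theta$ on $(\theta,1)$. Then $z+\zeta^n$ is within $O(1/n)$ of the segment $[z',z'']\subset\cH$, so it takes values in $\cH$ for large $n$. Applying \eqref{weak} to $Z=z+\zeta^n$ gives $e(z)\le|Q|^{-1}\int_Qe(z+\zeta^n)$.

Let $n\to\infty$, and then remove the cutoff and the mollification. Since $e$ is upper semicontinuous and locally bounded, we obtain $e(z)\le\theta e(z')+(1-\theta)e(z'')$. Lemma \ref{alg} now gives $e=0$.
\end{proof}

Let $G=(4\pi t)^{-1}e^{-|x|^2/4t}$ and $Z^0=((G,G,G),0)$. Define
\[
\cX_0=\{Z\in Z^0+\cW:\ Z(\overline Q)\subset\cH\}.
\]
For $(p,q)\in\cX_0$, the function $p_0$ is the density of the diffusion started at the origin with the smooth matrix $\diag(p_1/p_0,p_2/p_0)$. This matrix equals $I$ outside a compact subset of $Q$. By (F1), $\cX_0$ is bounded in $L^{3/2}(Q;\R^6)$. Its weak closure $\cX$ is therefore compact and metrizable in the weak topology.

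Extend the elements of $\cX$ by $Z^0$ outside $Q$. They take values in $\overline\cZ$ almost everywhere, and both of their components solve \eqref{A} in $(0,T)\times\R^2$. For $Z=(p,q)\in\cX$, let $\mathcal C(Z)$ be the set of distributional solutions $\tilde p$ of \eqref{A} in $Q$ such that $\tilde p_0=p_0$ and $(\tilde p_1,\tilde p_2)\in p_0\conv U$ almost everywhere.

\begin{lem}\label{baire}
There is $Z=(p,q)\in\cX$ such that $E(Z)=0$ a.e., $\mathcal C(Z)=\{p\}$, and $q\not\equiv0$.
\end{lem}

\begin{proof}
We show that each of the first two properties holds on a residual subset of $\cX$, and that the third holds on a nonempty open subset. Baire's theorem then gives the result.

(i) The identity map from $\cX$ into $L^{3/2}(Q;\R^6)$ with its norm topology is a pointwise limit of continuous maps, namely of averages over finite grids. Its points of continuity therefore form a residual set. By Lemma \ref{pert} and a diagonal argument, every $Z\in\cX$ is a weak limit of $Z^n\in\cX_0$ with $\int_QE(Z^n)\to0$. At a point of continuity the convergence is strong, so $E(Z)=0$ a.e.

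(ii) Fix $i\in\{1,2\}$, a sign $\pm$, and $0\le\varphi\in C_c^\infty(Q)$. Put
\[
R(Z)=\sup_{\tilde p\in\mathcal C(Z)}\ \pm\int_Q\varphi\,(\tilde p_i-p_i)\ \ge0 .
\]
The constraints defining $\mathcal C(Z)$ are preserved under joint weak limits of $(Z,\tilde p)$. Hence $R$ is upper semicontinuous, and $\{R<\delta\}$ is open for each $\delta>0$. We prove that it is dense. Consider $i=1$ and the sign $+$, and let $l^+=\max_Uu_1$.

Let $Z\in\cX_0$. Choose $(l,l')\in O$ with $(l^+/l-1)\int_Q\varphi p_1<\delta$, and put
\[
p^*=\frac{p_1}{l}(1,l,l'),\qquad Z^*=(p^*,r_1p^*).
\]
Then $Z^*$ takes values in $\cZ_0$, and $Z^*_1=Z_1$. So $Z+\theta(Z^*-Z)$ takes values in $\cH$ for $\theta\in[0,1]$. By openness and compactness, this remains true for $\theta\in[-\tau,1]$, for some $\tau>0$.

Choose a smooth periodic $k$ with mean zero and values in $[-\tau,1]$, equal to one on an interval $I$. Choose a cutoff $0\le\chi\le1$ equal to one on the support of $\varphi$. Apply \eqref{wave} with $\xi=\chi(Z^*-Z)$, and put $Z^n=Z+\zeta^n$. For large $n$ we have $Z^n\in\cX_0$, and $Z^n\to Z$ weakly. Moreover,
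\[
p^n_1=p_1+O(1/n)\ \text{ on }Q,\qquad p^n_0=p_1/l+O(1/n)\ \text{ where }\varphi>0\text{ and }nx_1\in I+\mathbb Z .
\]
Let $\vartheta\ge0$ be smooth and $1$-periodic, with mean one and support in $I+\mathbb Z$. Let $\Theta$ be periodic with $\Theta''=\vartheta-1$. For $\tilde p\in\mathcal C(Z^n)$, the difference $\tilde p-p^n$ is uniformly bounded, solves \eqref{A}, and has vanishing zeroth component. Testing its equation with $n^{-2}\varphi\,\Theta(nx_1)$, and then using $\tilde p_1\le l^+p^n_0$, we get
\begin{align*}
\int_Q\varphi\,(\tilde p_1-p^n_1)&=\int_Q\varphi\,\vartheta(nx_1)(\tilde p_1-p^n_1)+O(1/n)\\
&\le\Big(\frac{l^+}{l}-1\Big)\int_Q\varphi\,\vartheta(nx_1)\,p_1+O(1/n),
\end{align*}
uniformly in $\tilde p$. The last integral tends to $\int_Q\varphi p_1$, so $R(Z^n)<\delta$ for large $n$. For the sign $-$, take $l$ close to $\min_Uu_1$ instead. The case $i=2$ is symmetric.

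Now let $\delta$ run over a null sequence, and let $\varphi$ run over a countable family that separates the points of $L^1(Q)$. We conclude that $\mathcal C(Z)=\{p\}$ on a residual set.

(iii) The set $\{q\not\equiv0\}$ is open in $\cX$. Since $\cH$ is open, this set contains $Z^0+(0,\delta(\mathsf A_1\phi,-\mathsf A_0\phi,0))$ for $0\ne\phi\in C_c^\infty(Q)$ and small $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Take $Z=(p,q)$ from Lemma \ref{baire}. Since $E(Z)=0$, we have $q=rp$ for a scalar function $r$ with $|r|\le1$; in particular $q_0\not\equiv0$. Let $\hat u=(p_1,p_2)/p_0$ where $p_0>0$, and $\hat u=(1,1)$ elsewhere.

Both $p_0$ and $p_0+q_0$ are nonnegative solutions of the planar Fokker--Planck equation with the bounded matrix $\diag\hat u$, and both equal $G$ outside $Q$. They therefore have weakly continuous versions that are probability measures starting from $\delta_0$. Write the points of $\R^d$ as $(x,x')\in\R^2\times\R^{d-2}$, and let $G'$ be the heat kernel in $x'$. If $d=2$, omit $x'$ and $G'$. Let $\bar\mu\ne\tilde\mu$ be the flows with densities $p_0G'$ and $(p_0+q_0)G'$.

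The cost \eqref{track} is a constant multiple of $\|e^{-2|\cdot|^2}*(\nu-\bar\mu_t)\|_{L^2}^2$. It is thus bounded, convex and $\W_1$-Lipschitz in $\nu$, and it vanishes only at $\nu=\bar\mu_t$. It is Lipschitz in $t$ by the Fokker--Planck equation for $\bar\mu$. So (A1)--(A3) hold with suitable constants.

Let $Z^n\in\cX_0$ converge to $Z$. By measurable selection, choose feedbacks $F^n$ with barycenter $(p^n_1,p^n_2)/p^n_0$. Their closed-loop equations have Lipschitz coefficients, so they are admissible. Their flows lie in the compact set $\cM$ and converge to $\bar\mu$, because $p^n_0\to p_0$ weakly. Hence $J(0,\delta_0;F^n)\to0$, and $V(0,\delta_0)=0$.

Suppose that $F\in\Pi_{0,\delta_0}$ has zero cost. Then its flow is $\bar\mu$. Let $\tilde u(t,x,x')\in\conv U$ be the barycenter of $F$. Subtracting the two Fokker--Planck equations satisfied by $\bar\mu$, we find
\[
\sum_{i=1}^2\partial_{x_i}^2\big((\tilde u_i-\hat u_i)\,p_0\,G'\big)=0 .
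\]
Test this identity with functions of the form $\phi(t,x)\psi(x')/G'(t,x')$. It follows that $(p_0,\tilde u_1p_0,\tilde u_2p_0)\in\mathcal C(Z)$ for almost every $x'$. By Lemma \ref{baire}, $\tilde u=\hat u$ at almost every point where $(t,x)\in Q$ and $p_0>0$. In particular this holds almost everywhere on $\{q_0\ne0\}$.

Therefore $q_0G'$ solves the Fokker--Planck equation of $F$, and so does $\tilde\mu$. By (F2), the closed-loop equation of $F$ has a weak solution with marginals $\tilde\mu\ne\bar\mu$. This contradicts $F\in\Pi_{0,\delta_0}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CD} R. Carmona, F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.
\bibitem{CF} P.-E. Chaudru de Raynal, N. Frikha, Well-posedness for some non-linear SDEs and related PDE on the Wasserstein space, J. Math. Pures Appl. 159 (2022), 1--167.
\bibitem{CFM} S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal. 175 (2005), 287--300.
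\bibitem{Co} H. O. Cordes, Zero order a priori estimates for solutions of elliptic differential equations, Proc. Sympos. Pure Math. 4 (1961), 157--166.
\bibitem{Da} S. Daudin, Optimal control of diffusion processes with terminal constraint in law, J. Optim. Theory Appl. 195 (2022), 1--41.
\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi Jr., The Euler equations as a differential inclusion, Ann. of Math. 170 (2009), 1417--1436.
\bibitem{DK} L. Di Persio, P. Kuchling, Optimal control of McKean--Vlasov equations with controlled stochasticity, arXiv:2305.09379.
\bibitem{Do} N. Dokuchaev, Cordes conditions and some alternatives for parabolic equations and discontinuous diffusion, arXiv:0804.4519.
\bibitem{FS} E. B. Fabes, D. W. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, Duke Math. J. 51 (1984), 997--1016.
\bibitem{Fi} A. Figalli, Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients, J. Funct. Anal. 254 (2008), 109--153.
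\bibitem{Kr80} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{Kr87} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.
\bibitem{KS} N. V. Krylov, M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Math. USSR Izv. 16 (1981), 151--164.
\bibitem{KuS} T. G. Kurtz, R. H. Stockbridge, Existence of Markov controls and characterization of optimal Markov controls, SIAM J. Control Optim. 36 (1998), 609--653.
\bibitem{La} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, SIAM J. Control Optim. 55 (2017), 1641--1672; numbering as in arXiv:1609.08064.
\bibitem{Na} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 24 (1997), 537--550.
\bibitem{Sa88} M. V. Safonov, On the classical solution of nonlinear elliptic equations of second order, Math. USSR Izv. 33 (1989), 597--612.
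\bibitem{Sa99} M. V. Safonov, Nonuniqueness for second-order elliptic equations with measurable coefficients, SIAM J. Math. Anal. 30 (1999), 879--895.
\bibitem{Shao} J. Shao, Existence of optimal feedback controls for McKean--Vlasov SDEs, arXiv:2310.10950.
\bibitem{Si} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171--176.
\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016), no. 22.
\bibitem{Wa} L. Wang, On the regularity theory of fully nonlinear parabolic equations: II, Comm. Pure Appl. Math. 45 (1992), 141--178.
\end{thebibliography}

\end{document}
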